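# Sharp Coverage Radii for Robust Learning under Diffusive Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the direction of a distributional shift is known but its magnitude is not, Li, Mao, Xu and Zhan (2026) calibrate Distributionally Robust Optimization (DRO) and Robust Satisficing (RS) at a nominal magnitude. Over-specifying this magnitude covers the target if the Wasserstein distance from the source grows along the shift. They propose diffusions as examples of such shifts. This paper asks whether more noise does move a distribution farther from itself, and by how much the opposite can happen. We obtain three results. First, every regular diffusion with nonzero initial noise violates monotonicity for some smooth source. Second, we determine the size of the violation for Gaussian noise. If noise of variance $t$ moves a source in $\mathbb R^d$ by at most $r$ in type-I Wasserstein distance, then weaker noise moves it by at most
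$$22\,r\sqrt{\min\{d,\ \log(e\sqrt{dt}/r)\}},$$
and this is sharp up to a universal constant for all $d$, $t$ and $r\le\sqrt{dt}$. Third, the same quantity governs the worst-case generalization error of calibrated DRO and RS under over-specification.

**Key words:** Distributional Shifts; Distributionally Robust Optimization; Robust Satisficing; Hyperparameter Calibration; Heat Flow

## 1. Introduction

A decision maker often knows how the deployment environment will differ from the training environment without knowing by how much. Sensor noise is a basic case: the corruption is additive and roughly Gaussian, but its variance is uncertain. Robustness benchmarks therefore apply such noise at several levels of severity (Hendrycks and Dietterich 2019). A natural precaution is to prepare for the most severe plausible level and to regard the milder ones as covered.

Li et al. (2026, Section 5.2) formalize this precaution. The known direction is a family $\{P_u\}_{u\ge0}$ starting at the source $P_S=P_0$. The target is $P_T=P_{t_T}$ for an unknown $t_T$. A nominal magnitude $t$ determines the DRO radius $r_t=d_W(P_S,P_t)$ and a corresponding RS threshold. Their Proposition 5(ii) shows that the DRO ball contains the target whenever $t\ge t_T$. It rests on their Assumption 3, that $u\mapsto r_u$ is nondecreasing. Their Appendix B suggests that, for stochastic differential equations, this assumption amounts to a condition on the coefficients, and verifies an example with a Gaussian source.

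We ask whether over-specification is safe for diffusive shifts of an arbitrary source. It is not, even for Brownian motion on the line. We then determine how much the radius must be enlarged to make it safe.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the main results, Section 5 applies them to DRO and RS, and Section 6 concludes. All proofs are in the appendices.

### 1.1. Methods and Contributions

We first show that the failure of monotonicity is local. It occurs near any point where the diffusion coefficient is initially nonzero, whatever the drift (Theorem 1).

The main result concerns $P_u=P_S*N(0,uI_d)$. Theorems 2 and 3 give, with universal constants,
$$
\sup_{P_S:\ r_t\le r}\ \sup_{u\le t}\ r_u\ \asymp\ \underbrace{r}_{\text{Nominal radius}}\cdot\underbrace{\sqrt{\min\Big\{d,\ \log\frac{e\sqrt{dt}}{r}\Big\}}}_{\text{Inflation factor}} .
$$

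The hardest part is the logarithmic upper bound. We treat small and large values of the score $\nabla\log P_u$ separately. Small values are handled by a smoothing estimate in which an entropy takes the place of the dimension. For large values, we use a truncated length of the heat flow in type-II Wasserstein distance. We show that this length has a Lipschitz constant of order $\sqrt{\log}$. We then transfer the estimate to the type-I distance by splitting a coupling according to the size of its displacements.

The lower bound needs two constructions, for small and for large $r$. Both superpose many noise levels, so that a full unit of noise nearly reproduces the source while half a unit does not.

## 2. Related Work

### 2.1. Calibration of DRO and RS

Statistical guarantees for Wasserstein DRO are given by Mohajerin Esfahani and Kuhn (2018) and Lee and Raginsky (2018). Long et al. (2023) introduce RS, and Wang et al. (2025) relate its threshold to the DRO radius. The calibration studied here is that of Li et al. (2026). Our results do not contradict their propositions, which assume monotonicity. They describe what remains true without that assumption.

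### 2.2. Wasserstein Distances along the Heat Flow

Smoothing *both* arguments of a Wasserstein distance cannot increase it. The resulting smoothed distance is studied by Goldfeld and Greenewald (2020) and Chen and Niles-Weed (2020). Our question smooths only one argument.

For the type-II distance $W_2$, a bound follows from known theory. The evolution variational inequality for the entropy (Ambrosio et al. 2008) makes $u\mapsto W_2(P_u,P_t)$ nonincreasing on $[0,t]$. The triangle inequality then gives $W_2(P_0,P_u)\le2W_2(P_0,P_t)$. Theorem 3 shows that no such constant exists for the type-I distance.

### 2.3. Converse Inequalities and Gradient Estimates

The closest earlier result is the strong converse inequality of Ditzian and Ivanov (1993) for holomorphic semigroups. Applied to the heat semigroup, it gives $r_u\le C(d)\,r_t$ for $u\le t$. Our Lemma 2 and the resulting $O(\sqrt d)$ bound adapt their absorption argument. To our knowledge, the logarithmic bound and both matching lower bounds are new.

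One might instead bound the speed of the flow by the $L^1$ norm of its score. Bogachev et al. (2018) show that the corresponding stationary $L^1$ estimate is false. Dimension-free weak-type substitutes are now known for the Riesz transform (Ouyang et al. 2026) and the Helmholtz projection (arXiv:2612.06870). These concern Lebesgue measure, and integrating a weak-type bound costs a full logarithm. We do not use them.

We do use the relative de Bruijn identity (see Verdú 2010). We also differentiate along a space-time path, as in the Harnack inequality of Li and Yau (1986).

## 3. Preliminaries

### 3.1. Shifts with a Known Direction

Sources are probability distributions on $\mathbb R^d$ with finite first moment, and $d_W$ is the type-I Wasserstein distance for the Euclidean norm. Let $\gamma_u=N(0,uI_d)$. For a finite signed measure $\eta$, write $\eta_u=\eta*\gamma_u$. We identify measures with their densities.

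Except in Theorem 1, the shift is Gaussian noise:
$$P_u=P_S*\gamma_u,\qquad r_u=d_W(P_S,P_u).$$
Coupling each point with its noisy copy gives $r_u\le\sqrt{du}$.

### 3.2. Calibrated Robust Methods

Let the loss $f(x,z)$ be $L$-Lipschitz in $z$. Let $J_S$ and $J_T$ be the optimal expected losses under $P_S$ and $P_T$. The generalization error of a decision $x$ is
$$\mathcal R_{P_T}(x)=\mathbb E_{P_T}[f(x,z)]-J_T .$$

To isolate calibration from sampling error, we work at the population level and assume that optimizers exist. The three methods are as follows.

- **ERM** selects a minimizer $x_S$ of $\mathbb E_{P_S}[f(x,z)]$.
- **DRO** minimizes the supremum of $\mathbb E_P[f(x,z)]$ over all $P$ with $d_W(P,P_S)\le r_t$.
- **RS** minimizes $k$ over pairs $(x,k)$ with $k\ge0$ such that $\mathbb E_P[f(x,z)]-\tau_t\le k\,d_W(P,P_S)$ for all $P$. Here $\tau_t=\max\{J_S,\mathbb E_{P_t}[f(x_S,z)]\}$, where the maximum ensures feasibility.

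### 3.3. Goal

For $0<r\le\sqrt{dt}$, define
$$
\omega_d(t,r)=\sup_{P_S:\ r_t\le r}\ \sup_{0\le u\le t}r_u,\qquad
\Gamma_d(t,r)=\sqrt{\min\Big\{d,\ \log\frac{e\sqrt{dt}}{r}\Big\}} .
$$
Thus $\omega_d(t,r)$ is the smallest radius that covers every milder shift of every source whose nominal radius is at most $r$. Monotonicity would give $\omega_d(t,r)\le r$. Our goal is to show that $\omega_d(t,r)\asymp r\,\Gamma_d(t,r)$.

## 4. Coverage Bounds under Diffusive Shifts

### 4.1. Failure of Monotonicity

Consider $dZ_u=b(u,Z_u)\,du+\sigma(u,Z_u)\,dB_u$ on $\mathbb R^d$, where $B$ is a standard Brownian motion. Assume that the coefficients are continuous, and Lipschitz in the space variable uniformly in time.

**Theorem 1 (Diffusions are not monotone).** *Suppose that $\sigma(0,z_0)\ne0$ for some $z_0$, and let $P_u$ be the law of $Z_u$. For every sufficiently small $t>0$, there is a source $P_0$ with a smooth, compactly supported density such that*
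$$d_W(P_0,P_{t/2})>\tfrac43\,d_W(P_0,P_t).$$

A time-homogeneous diffusion can therefore be monotone for every source only if it has no noise. The theorem also applies to the Ornstein–Uhlenbeck example of Li et al. (2026), whose monotonicity depends on the Gaussian source chosen there.

### 4.2. Upper Bound on the Coverage Radius

**Theorem 2 (Upper bound).** *Let $0<r\le\sqrt{dt}$. Every source with $r_t\le r$ satisfies*
$$
\sup_{u\le t}r_u\le r\,\min\Big\{\sqrt{2d}+6,\ 22\sqrt{\log(e\sqrt{dt}/r)}\Big\}.
$$
*In particular, $\omega_d(t,r)\le22\,r\,\Gamma_d(t,r)$.*

The first term depends only on the dimension. The second depends only on the ratio of the nominal radius to the size $\sqrt{dt}$ of the noise. No smoothness or shape condition is placed on the source.

### 4.3. Matching Lower Bound

**Theorem 3 (Lower bound).** *There is a universal $c>0$ with the following property. For all $d\ge1$, $t>0$ and $0<r\le\sqrt{dt}$, some source with a smooth, compactly supported density satisfies*
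$$r_t\le r\qquad\text{and}\qquad r_{t/2}\ge c\,r\,\Gamma_d(t,r).$$

Over-specifying the variance by a factor of two is thus already as harmful, up to a constant, as any over-specification.

**Remark 1 (Three regimes).** The inflation factor is bounded when $r\asymp\sqrt{dt}$. It is of order $\sqrt{\log(ed)}$ when $r=\sqrt t$, and it equals $\sqrt d$ when $r\le e^{-d}\sqrt t$. For fixed $r$ and $t$, the radius $\omega_d(t,r)$ tends to infinity with $d$. Hence no rule that ignores the dimension can turn a bound on $r_t$ into guaranteed coverage.

### 4.4. An Illustrating Example

Quantized features produce the logarithmic factor. Fix an integer $K\ge1$, and let $n=4^K$, $d\ge10^5n^3$ and $N=n\lfloor d/n\rfloor$. Choose disjoint sets of coordinates $S_1,\dots,S_K$ with $|S_j|=4^{-j}N$.

Draw a vector from $\gamma_{R^2}$, and round each coordinate in $S_j$ to the nearest multiple of $2\pi\,2^j$. Call the resulting law $\nu$. The source consists of such vectors observed at a random noise level:
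$$P_S=\frac1n\sum_{k=0}^{n-1}\nu_k .$$

**Proposition 1 (Quantized features).** *For all sufficiently large $R$,*
$$r_1\le\frac{7\sqrt{KN}}{n}\qquad\text{and}\qquad r_{1/2}\ge\frac{K\sqrt N}{54\,n}.$$

After one unit of noise, each component takes the place of the next. Only the mass $1/n$ at $\nu_n$ must be returned to $\nu$, and it can travel along the chord of the curve $u\mapsto\nu_u$. After half a unit, every component lies between two original ones, and the cost reflects the length of the arc. The $K$ blocks move in orthogonal directions at different times, so the arc is longer than the chord by a factor of order $\sqrt K$.

## 5. Application to Calibrated DRO and RS

Theorem 2 restores coverage under over-specification. With radius $22\,r_t\,\Gamma_d(t,r_t)$, the DRO ball contains $P_{t_T}$ for every $t_T\le t$. The sensitivity-to-shift term of Li et al. (2026) then vanishes without any monotonicity assumption.

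Without inflation, the loss of coverage affects actual decisions. Fix one of the three methods of Section 3.2. Let $\mathcal E_d(t,r)$ be the supremum of its generalization error over all sources with $r_t\le r$, all $t_T\le t$, and all decision problems with an $L$-Lipschitz loss.

**Proposition 2 (Error under over-specification).** *For each of ERM, DRO and RS,*
$$L\big(\omega_d(t,r)-r\big)\le\mathcal E_d(t,r)\le L\big(2\omega_d(t,r)+r\big).$$
*In particular, $\mathcal E_d(t,r)\asymp Lr\,\Gamma_d(t,r)$ once $\Gamma_d(t,r)$ exceeds a universal constant.*

Under monotonicity, the same proof would bound the error by $3Lr$. The lower bound uses only two decisions and a bounded loss. The selected decision is optimal for both the source and the nominal target, and it fails at a noise level between them.

## 6. Conclusion

Monotonicity of a diffusive shift depends on the source as well as on the dynamics. For Gaussian noise, the worst-case price of dropping it is the factor $\Gamma_d(t,r)$, up to universal constants. We have not optimized these constants, and they are far apart. The upper bound is proved only for Gaussian noise. Its analogue for state-dependent diffusions remains open.

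## Appendix A. Auxiliary Results

### A.1. Norms

Let $\|\eta\|_1$ be the total variation norm. If $\eta$ has mass zero and a finite first moment, let $\|\eta\|_W=\sup\int h\,d\eta$ over 1-Lipschitz functions $h$. Clipping $h$ at $\pm(R-|z|)_+$ shows that compactly supported $h$ suffice. Kantorovich–Rubinstein duality states that $d_W(P,Q)=\|P-Q\|_W$.

Convolution with a kernel $\zeta$ multiplies either norm by at most $\|\zeta\|_1$. In particular, $r_u$ is a 2-Lipschitz function of the source. For $u>0$,
$$
\|\eta_u\|_1\le\frac{\|\eta\|_W}{\sqrt u},\qquad
\|\Delta\eta_u\|_W\le\frac{\sqrt{2d}}{u}\|\eta\|_W,\qquad
\|\Delta\eta_u\|_W\le\|\nabla\eta_u\|_1. \tag{1}
$$
The first bound holds because $h*\gamma_u$ is $u^{-1/2}$-Lipschitz when $|h|\le1$. The second follows from $\|\Delta\gamma_u\|_1=\mathbb E|\chi_d^2-d|/u$. The third is integration by parts, and it holds for $\eta$ of any mass.

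Coupling by dilation also gives
$$d_W(\gamma_{R^2},\gamma_{R^2+u})\le\sqrt d\,u/R. \tag{2}$$

### A.2. Scores

For a probability measure $Q$ and $u>0$, put
$$s_u^Q=\nabla\log Q_u,\qquad I(Q_u)=\int|s_u^Q|^2\,dQ_u .$$
The score of a mixture is the conditional expectation of the scores of its components. Further smoothing is a mixture of translates. Jensen's inequality therefore gives, for convex $\psi\ge0$,
$$\int\psi(s_u^Q)\,dQ_u\ \text{ is convex in }Q\text{ and nonincreasing in }u. \tag{3}$$

Comparison with a point mass gives $I(Q_u)\le d/u$ and $\int|s_u^Q|^4dQ_u\le3d^2/u^2$. It follows that $I(Q_u)$ is weakly continuous in $Q$. Indeed, the densities and their gradients converge pointwise, the densities converge in $L^1$, and the fourth moment gives uniform integrability.

If $\rho>0$ and $\rho w$ both solve the heat equation $\partial_u=\frac12\Delta$, integration by parts gives
$$\partial_u\int\psi(w)\,\rho=-\frac12\int\psi''(w)\,|\nabla w|^2\rho. \tag{4}$$
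We use (4) only when $\rho$ is a finite Gaussian mixture, where Gaussian decay justifies the computation.

Now let $Q',Q$ be probability measures with $qQ'\le Q$ for some $q>0$. Then
$$\int_0^\infty\!\!\int|s_u^{Q'}-s_u^Q|^2\,dQ'_u\,du\le2\log(1/q). \tag{5}$$
For finitely supported $Q$, apply (4) with $w=Q'_u/Q_u$ and $\psi(w)=w\log w$. The relative entropy $\int\psi(w)\,dQ_u$ lies in $[0,\log(1/q)]$, which gives (5). In general, discretize both measures by the same map and apply Fatou's lemma.

### A.3. From Signed Densities to Sources

**Lemma 1.** *Let $g$ be a function on $\mathbb R^m$ with $\int g=0$. Let $h$ be 1-Lipschitz and vanish outside the ball $B(0,R_0)$. Suppose that, for some $M,v>0$,*
$$|g(z)|\le M\gamma_v(z-x)\qquad\text{for all }z\text{ and all }|x|\le R_0 .$$
*If $0<A\le\int h\,(g_{1/2}-g)$ and $A'>\|g_1-g\|_W$, then some source on $\mathbb R^m$ satisfies*
$$r_{1/2}\ge(A/A')\,r_1\qquad\text{and}\qquad r_{1/2}\ge A/(4^mM).$$

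*Proof.* For $R\ge R_0$, let $x_1,\dots,x_N$ be a maximal $2R_0$-separated subset of $B(0,R)$. Maximality gives $N\ge(R/2R_0)^m$. The open balls $B(x_i,R_0)$ are disjoint and lie in $B(0,2R)$. Averaging the hypothesis over each ball and summing yields
$$\sum_i|g(\cdot-x_i)|\le w:=\frac{M}{\operatorname{vol}B(0,R_0)}\,\mathbf 1_{B(0,2R)}*\gamma_v .$$
The mass of $w$ is $Z=M(2R/R_0)^m\le4^mMN$. By the last bound in (1), as $R\to\infty$,
$$\|w_1-w\|_W\le\tfrac12\|\nabla w\|_1=O(R^{m-1})=o(N).$$

For any signs $\varepsilon_i$, the function $P_S=Z^{-1}\big(w+\sum_i\varepsilon_i\,g(\cdot-x_i)\big)$ is a probability density. For large $R$, it satisfies $r_1\le NA'/Z$ for every choice of signs.

The function $h^\varepsilon=\sum_i\varepsilon_i\,h(\cdot-x_i)$ is 1-Lipschitz. Averaging over independent uniform signs removes all cross terms, so
$$\mathbb E_\varepsilon\int h^\varepsilon\,d(P_{1/2}-P_0)\ge NA/Z .$$
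Hence $r_{1/2}\ge NA/Z$ for some choice of signs, which gives both claims. ∎

## Appendix B. Proofs of Main Results

### B.1. Proof of Theorem 1

*Step 1: Brownian motion on the line.* For $a>0$ and an integer $n\ge1$, let
$$G=\sum_{k=0}^{n-1}(\delta_0-\delta_a)*\gamma_k .$$
Telescoping and (1) give $\|G_1-G\|_1\le2+a/\sqrt n$.

Next, $G-G_{1/2}=\delta_0-\delta_a+\zeta$ with $\zeta\in L^1$. Put $q=e^{-\pi^2/(4a^2)}$. At frequency $\pi/a$, the Fourier transform of $\delta_0-\delta_a$ equals $2$, and that of $G-G_{1/2}$ equals $2(1-q^{2n})/(1+q)$. Thus $\|\zeta\|_1\ge2q/(1+q)$, and
$$\|G-G_{1/2}\|_1\ge2+\frac{2q}{1+q}.$$
Taking $a$ large and then $n$ large makes $\|G_{1/2}-G\|_1/\|G_1-G\|_1$ exceed $4/3$.

Let $g$ be the derivative of the density $G_\epsilon$. On the line,
$$\|g_u-g\|_W=\|(G_u-G)*\gamma_\epsilon\|_1\longrightarrow\|G_u-G\|_1\qquad(\epsilon\to0).$$
For small $\epsilon$, we can therefore choose a compactly supported $h$ and constants with $A/A'>4/3$ in Lemma 1. The domination hypothesis holds because $g$ is a finite signed sum of derivatives of Gaussian densities. We obtain a source $\nu$ on $\mathbb R$ with $r_{1/2}>\frac43r_1$.

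*Step 2: constant coefficients.* Let $S=\sigma(0,z_0)$. Choose orthonormal coordinates in which $SS^\top$ is diagonal with first entry $\alpha^2>0$. Let $Y$ be independent of $B$ and have independent coordinates, with $Y_1/\alpha\sim\nu$ and the others $N(0,R^2)$.

Let $D(u)$ be the distance between the laws of $Y$ and $Y+SB_u$. Projection on the first coordinate and the product coupling show that $D(u)\to\alpha\,d_W(\nu,\nu_u)$ as $R\to\infty$. Thus $D(1/2)>\frac43D(1)$ for large $R$. Since $D(u)$ is 2-Lipschitz in the law of $Y$, we may replace that law by one with a smooth, compactly supported density.

*Step 3: localization.* Start the equation at $Z_0=z_0+\epsilon Y$. The standard moment bound for Lipschitz coefficients gives $\sup_{u\le\epsilon^2}\mathbb E|Z_u-z_0|^2=O(\epsilon^2)$. By Itô's isometry, for $u\le1$,
$$
\mathbb E\Big|\frac{Z_{\epsilon^2u}-z_0}{\epsilon}-Y-\frac{SB_{\epsilon^2u}}{\epsilon}\Big|
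\le O(\epsilon)+\sup_{v\le\epsilon^2}\big(\mathbb E|\sigma(v,Z_v)-S|^2\big)^{1/2}\longrightarrow0 .
$$
Therefore $\epsilon^{-1}d_W(P_0,P_{\epsilon^2u})\to D(u)$. Taking $t=\epsilon^2$ proves the theorem. ∎

### B.2. Proof of Theorem 2

Rescaling space by $t^{-1/2}$ reduces the theorem to $t=1$. Fix a source with $r_1\le r$, and write $\omega=\sup_{u\le1}r_u$, which is finite. For $a,b\in[0,1]$, contraction gives $\|P_a-P_b\|_W\le r_{|a-b|}\le\omega$.

**Lemma 2.** *For every integer $n\ge1$,*
$$\omega\le(2n+1)\,r+\frac18\sup_{a,b\in[0,1]}\|\Delta(P_{n+a}-P_{n+b})\|_W .$$

*Proof.* Contraction gives $\|P_{v+1}-P_v\|_W\le r$ for every $v\ge0$. Hence $r_u\le2nr+\|P_{n+u}-P_n\|_W$. By the heat equation, for $u\in[0,1]$,
$$P_{n+u}-P_n=u\,(P_{n+1}-P_n)+\frac12\int_0^u\!\!\int_u^1\Delta(P_{n+a}-P_{n+b})\,db\,da .$$
The rectangle has area at most $1/4$. ∎

By (1), the supremum in Lemma 2 is at most $\sqrt{2d}\,\omega/n$. Choosing $n=\lceil\sqrt{2d}/4\rceil$ and absorbing this term gives $\omega\le(\sqrt{2d}+6)\,r$. This is the first bound of the theorem.

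The second bound requires control of large scores.

**Lemma 3.** *Let $\lambda\ge1$ and $\varrho\ge\sqrt d\,e^{-\lambda^2}$. If a source $Q$ satisfies $d_W(Q,Q_1)\le\varrho$, then*
$$\int\big(|s_2^Q|-\lambda\big)_+\,dQ_2\le15\lambda\varrho .$$

*Proof.* Put $\kappa=\lambda+\varrho$ and $\phi(x)=\sqrt{\kappa^2+x}-\kappa$. The function $\phi$ is increasing and concave, with $\phi'\le1/(2\kappa)$ and $\phi(x)\le\sqrt x$. Fix $U>2$. For $1\le a\le2$ and a probability measure $\mu$, define the truncated length
$$F_a(\mu)=\int_a^U\phi\big(I(\mu_u)\big)\,du .$$

*Step 1: the cost of a displacement.* Let $X,V$ be random vectors with $V$ bounded, and let $W^2=\mathbb E|V|^2$. We claim that
$$F_{3/2}\big(\mathrm{Law}(X+V)\big)\le F_1\big(\mathrm{Law}(X)\big)+\min\{2\lambda W,\ W^2/\kappa\}. \tag{6}$$
By weak continuity of $I$ and dominated convergence, we may assume that $(X,V)$ takes finitely many values.

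Let $B$ be an independent Brownian motion. For $\theta\in[0,1]$, let $\rho$ be the density of $X+\theta V+B_u$. Set
$$s=\nabla\log\rho,\qquad v(y)=\mathbb E[V\mid X+\theta V+B_u=y],\qquad I(\theta,u)=\int|s|^2\rho .$$
The functions $\rho$, $\rho s$ and $\rho v$ solve the heat equation in $u$. With Frobenius norms on matrices, (4) gives
$$\partial_uI=-\int|\nabla s|^2\rho,\qquad\int_a^U\!\!\int|\nabla v|^2\rho\ du\le W^2. \tag{7}$$

We also have $\partial_\theta\rho=-\operatorname{div}(\rho v)$, that is, $\partial_\theta\log\rho=-\operatorname{div}v-v\cdot s$. Differentiating in space and using the symmetry of $\nabla s$ gives
$$\rho\,(\partial_\theta+v\cdot\nabla)s_i=-\sum_j\partial_j(\rho\,\partial_iv_j).$$
Consequently,
$$\partial_\theta I=\int\rho\,(\partial_\theta+v\cdot\nabla)|s|^2=2\sum_{i,j}\int\rho\,\partial_js_i\,\partial_iv_j .$$
Cauchy–Schwarz and (7) now yield
$$
\int_a^U\phi'(I)\,|\partial_\theta I|\,du
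\le2W\Big(\int_0^{I(\theta,a)}\phi'(x)^2\,dx\Big)^{1/2}
=W\sqrt{\log\big(1+I(\theta,a)/\kappa^2\big)} .
$$
Take $a=1+\theta/2$ and write $I_*=I(\theta,a)$. Then
$$\frac{d}{d\theta}F_{1+\theta/2}\big(\mathrm{Law}(X+\theta V)\big)\le W\sqrt{\log(1+I_*/\kappa^2)}-\tfrac12\phi(I_*).$$

We bound the right side in two ways. Since $I_*/\kappa^2\le d/\varrho^2\le e^{2\lambda^2}$, it is at most $2\lambda W$. Since
$$\log(1+I_*/\kappa^2)=2\log\big(1+\phi(I_*)/\kappa\big)\le2\phi(I_*)/\kappa,$$
it is also at most $\sup_{x\ge0}\big(W\sqrt{2x/\kappa}-x/2\big)=W^2/\kappa$. Integrating over $\theta$ proves (6).

*Step 2: the cost of splitting.* Let $\mu=\sum_jq_j\mu^j$ be a countable mixture, with entropy $H(q)=\sum_jq_j\log(1/q_j)$. The score of $\mu_u$ is the conditional mean of the component scores, so
$$\sum_jq_jI(\mu^j_u)=I(\mu_u)+\sum_jq_j\int|s_u^{\mu^j}-s_u^\mu|^2\,d\mu_u^j .$$
Concavity, the bound on $\phi'$, and (5) give
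$$\sum_jq_jF_1(\mu^j)\le F_1(\mu)+H(q)/\kappa. \tag{8}$$

*Step 3: an almost optimal splitting.* Let $F_*$ be the infimum of $\sum_iw_iF_{3/2}(Q^i)$ over all countable mixture representations $Q=\sum_iw_iQ^i$. It is finite and nonnegative. Choose a representation whose value is at most $F_*+\epsilon$, and put
$$D=\sum_iw_i\,\phi\big(I(Q_2^i)\big).$$
We have $F_1(Q_1^i)=\int_2^{U+1}\phi(I(Q_u^i))\,du$, and $I(Q_u^i)$ is nonincreasing in $u$. Therefore
$$\sum_iw_iF_1(Q^i_1)\le F_*+\epsilon-\tfrac12D+\sqrt{d/U}. \tag{9}$$

Draw an index $\iota$ with law $w$, and then draw $X\sim Q_1^\iota$, so that $X\sim Q_1$. Use an optimal coupling to draw $V$ with $X+V\sim Q$ and $\mathbb E|V|\le\varrho$. Define a size class $A$ by $A=0$ if $|V|\le\kappa$, and $A=j$ if $2^{j-1}\kappa<|V|\le2^j\kappa$ with $j\ge1$.

The conditional laws of $X+V$ given $(\iota,A)$ form another countable representation of $Q$. Apply (6) conditionally on $(\iota,A)$.

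- If $A=0$, then $W^2/\kappa\le\mathbb E\big[|V|\bigm|\iota,A\big]$.
- If $A\ge1$, then $2\lambda W\le4\lambda\,\mathbb E\big[|V|\bigm|\iota,A\big]$.

Next apply (8) to each $Q_1^i$, split according to $A$. Since $H(A\mid\iota)\le H(A)$, we obtain
$$F_*\le\sum_iw_iF_1(Q_1^i)+4\lambda\varrho+H(A)/\kappa. \tag{10}$$

We have $A\le|V|/\kappa$. Comparison with a geometric distribution gives
$$H(A)\le\lambda^2\,\mathbb EA+\log\sum_{j\ge0}e^{-\lambda^2j}\le\frac{\lambda^2\varrho}{\kappa}+2e^{-\lambda^2}.$$
Since $\kappa\ge\lambda\ge1$ and $e^{-\lambda^2}\le\varrho$, it follows that $H(A)/\kappa\le3\varrho$. Substituting (9) into (10) cancels $F_*$ and leaves
$$D\le14\lambda\varrho+2\epsilon+2\sqrt{d/U}.$$

Finally, $(|s|-\kappa)_+\le\phi(|s|^2)$. By (3) and concavity of $\phi$,
$$\int(|s_2^Q|-\kappa)_+\,dQ_2\le\sum_iw_i\int(|s_2^{Q^i}|-\kappa)_+\,dQ^i_2\le D .$$
Let $\epsilon\to0$ and $U\to\infty$. Replacing the threshold $\kappa$ by $\lambda$ adds at most $\varrho$, which proves the lemma. ∎

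*Proof of the logarithmic bound.* Put $\lambda=\sqrt{\log(e\sqrt d/r)}\ge1$ and $n=\lceil\lambda/2\rceil\le\lambda$.

Apply Lemma 3 to the source rescaled by $n^{-1/2}$. Its shift at time $1$ is $r_n/\sqrt n\le\sqrt n\,r$, so we may take $\varrho=\sqrt n\,r$. Scaling back and using (3) gives
$$\int\big(|\nabla\log P_u|-\lambda/\sqrt n\big)_+\,dP_u\le15\lambda r\qquad\text{for all }u\ge2n. \tag{11}$$

Fix $a,b\in[0,1]$ and let $\eta=P_{2n+a}-P_{2n+b}$. Its positive and negative parts satisfy $\eta^+\le P_{2n+a}$ and $\eta^-\le P_{2n+b}$. They have a common mass $q$, which we may assume positive. By (1),
$$q\le\frac{\omega}{2\sqrt{2n}} .$$

Write $Q=P_{2n+a}$ and $Q'=\eta^+/q$, so that $qQ'\le Q$. By (11), for $u>0$,
$$
\|\nabla(\eta^+)_u\|_1=q\int|s_u^{Q'}|\,dQ'_u
\le q\int|s_u^{Q'}-s_u^Q|\,dQ'_u+\frac{\lambda q}{\sqrt n}+15\lambda r .
$$
The left side is nonincreasing in $u$. Average over $u\in(0,n)$, and apply Cauchy–Schwarz and (5):
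$$\|\nabla(\eta^+)_n\|_1\le q\sqrt{\frac{2\log(1/q)}{n}}+\frac{\lambda q}{\sqrt n}+15\lambda r .$$

The function $q\sqrt{\log(1/q)}$ is increasing on $(0,e^{-1})$. Hence it is at most $\lambda\max\{q,e^{-\lambda^2}\}\le\lambda(q+r/e)$. Inserting the bound on $q$ gives
$$\|\nabla(\eta^+)_n\|_1\le\lambda\omega/n+16\lambda r .$$
The same estimate holds for $\eta^-$. By the last bound in (1),
$$\|\Delta(P_{3n+a}-P_{3n+b})\|_W\le2\lambda\omega/n+32\lambda r .$$
Lemma 2, with $3n$ in place of $n$, now gives
$$\omega\le(6n+1)\,r+\frac{\lambda\omega}{4n}+4\lambda r\le11\lambda r+\frac\omega2 .$$
Thus $\omega\le22\lambda r$. ∎

### B.3. Proof of Proposition 1

Rounding moves a point by at most $\big(\sum_j|S_j|\,\pi^24^j\big)^{1/2}=\pi\sqrt{KN}$. By contraction and (2), for large $R$,
$$d_W(\nu,\nu_n)\le2\pi\sqrt{KN}+\sqrt d\,n/R\le7\sqrt{KN}.$$
Since $P_1-P_0=(\nu_n-\nu)/n$, the first claim follows.

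For the second claim, define $\Phi:\mathbb R^d\to\mathbb R^K$ by
$$\Phi_j(z)=\frac{2^j}{\sqrt{|S_j|}}\sum_{i\in S_j}\cos(2^{-j}z_i).$$
Each $\Phi_j$ is 1-Lipschitz and depends only on its own block, so $\Phi$ is 1-Lipschitz. Under $\nu_u$, the cosines depend only on the added noise and are independent. Thus $\Phi_j$ has variance at most $4^j$ and mean
$$m_j(u)=\sqrt N\exp(-4^{-j}u/2).$$
It follows that $\int|\Phi-m(u)|\,d\nu_u\le2\sqrt n$.

Let $h(z)$ be the distance from $\Phi(z)$ to the set $\{m(0),m(1),\dots\}$. Then $h$ is 1-Lipschitz, and $\int h\,d\nu_k\le2\sqrt n$ for every integer $k\ge0$.

For $0\le k<n$, choose $j\in\{1,\dots,K\}$ with $k+1\le4^j\le4(k+1)$. The function $m_j$ is decreasing, and on $[k,k+1]$ it satisfies $|m_j'|\ge\sqrt N/(8\sqrt e\,(k+1))$. So $m(k+\frac12)$ is at distance at least $\sqrt N/(27(k+1))$ from that set. Therefore
$$
r_{1/2}\ge\frac1n\sum_{k=0}^{n-1}\int h\,d(\nu_{k+1/2}-\nu_k)
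\ge\frac{\sqrt N\log n}{27n}-4\sqrt n\ge\frac{K\sqrt N}{54n}.
$$
The last step uses $\log n\ge K$ and $N\ge d/2\ge216^2n^3$. ∎

### B.4. Proof of Theorem 3

Again take $t=1$. Small radii require a second construction.

**Lemma 4.** *For every $m>10^4$, some source on $\mathbb R^m$ satisfies $r_{1/2}\ge\sqrt m\,r_1/2000$ and $r_{1/2}\ge e^{-4m}$.*

*Proof.* Write $z=(z_1,y)$ with $y\in\mathbb R^{m-1}$. Put
$$n=\Big\lfloor\frac{\sqrt{m-1}}{100}\Big\rfloor,\qquad\beta=\frac{\sqrt{m-1}}{12\sqrt{2n}},\qquad g=\sum_{k=n}^{2n-1}\partial_1\gamma_k .$$
Then $g_1-g=\partial_1(\gamma_{2n}-\gamma_n)$, so $\|g_1-g\|_W\le2$.

The radii $a_u=\sqrt{(m-1)u}$, for $u=n,n+\frac12,\dots,2n$, are at least $3\beta$ apart. With $k$ ranging over the integers $n,\dots,2n-1$, define
$$h(z)=\operatorname{sign}(z_1)\,\min\Big\{|z_1|,\ (2\beta-|z_1|)_+,\ \Big(2\beta-\min_k\big||y|-a_k\big|\Big)_+\Big\}.$$
This function is 1-Lipschitz and vanishes outside the ball of radius $R_0=2\sqrt{mn}$. It has two further properties.

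- If $|z_1|<\beta$ and $\big||y|-a_k\big|<\beta$, then $\partial_1h=1$.
- If $\big||y|-a_{k+1/2}\big|<\beta$, then $\partial_1h=0$.

Under $\gamma_u$ with $u\le2n$, we have $\mathbb Ez_1^2\le2n$ and
$$\mathbb E(|y|-a_u)^2\le\mathbb E(|y|^2-a_u^2)^2/a_u^2=2u\le4n .$$
Chebyshev's inequality gives $\int\partial_1h\,d\gamma_k\ge1-12n/\beta^2$ and $\int\partial_1h\,d\gamma_{k+1/2}\le4n/\beta^2$. Since $16n/\beta^2=4608n^2/(m-1)\le1/2$, integration by parts yields
$$\int h\,(g_{1/2}-g)=\sum_k\int\partial_1h\ d(\gamma_k-\gamma_{k+1/2})\ge n/2 .$$

For $|x|\le R_0$, the inequality $|z-x|^2\le2|z|^2+2R_0^2$ gives
$$
|g(z)|\le\frac{|z|\,e^{-|z|^2/(4n)}}{(2\pi n)^{m/2}}
\le\frac{2\sqrt n\,e^{-|z|^2/(8n)}}{(2\pi n)^{m/2}}
\le2\sqrt n\,(8e)^{m/2}\,\gamma_{8n}(z-x).
$$
Apply Lemma 1 with $A=n/2$, $A'=5/2$ and $M=2\sqrt n\,5^m$. The resulting source satisfies $r_{1/2}\ge nr_1/5$ and $r_{1/2}\ge20^{-m}/4$. Both claims follow. ∎

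*Reduction.* Suppose that, for some $D>0$, a source on $\mathbb R^m$ with $m\le d$ satisfies
$$r_{1/2}\ge D\max\{r_1,r\}. \tag{12}$$
Take its product with $N(0,R^2I_{d-m})$. Mix this product, with weight $\alpha=\frac34Dr/r_{1/2}\le1$, with $N(0,R^2I_d)$.

By (2), the shift of the new source at time $u$ tends to $\alpha r_u$ as $R\to\infty$. The limit is at most $\frac34r$ at $u=1$, and it equals $\frac34Dr$ at $u=\frac12$. Approximation in $d_W$ then gives a smooth, compactly supported source on $\mathbb R^d$ with $r_1\le r$ and $r_{1/2}\ge Dr/2$.

It therefore suffices to obtain (12) with $D$ at least a constant multiple of $\Gamma=\Gamma_d(1,r)$. A point mass in $\mathbb R^d$ has $r_{1/2}=r_1/\sqrt2\ge\sqrt d/2$, so $D=1/2$ is always available. We may thus assume that $\Gamma$ exceeds a large universal constant. Put $\ell=\log(e\sqrt d/r)\ge\Gamma^2$.

*Case 1: $r\le d^{-1/2}$.* Here $\ell\le1+2\log(1/r)$, so $r\le e^{-\ell/4}$. Take $m=\lfloor\Gamma^2/20\rfloor$. Then $10^4<m\le d$ and $r\le e^{-5m}$. Lemma 4 gives (12) with $D=\sqrt m/2000$.

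*Case 2: $r>d^{-1/2}$.* Here $d>e^{\ell-1}$. Take $K=\lfloor\ell/5\rfloor$ and $n=4^K$. Since $\ell$ is large, we have $d\ge10^5n^3$ and $r=\sqrt d\,e^{1-\ell}\le\sqrt d/n$. Proposition 1 and $N\ge d/2$ give (12) with $D=\sqrt K/400$.

In both cases, $D$ is at least a constant multiple of $\Gamma$. ∎

### B.5. Proof of Proposition 2

*Upper bound.* Each method returns a decision $\hat x$ with $\mathbb E_{P_S}[f(\hat x,z)]\le J_S+Lr$. For ERM this is immediate. For DRO, compare the worst-case loss of $\hat x$ with that of $x_S$. For RS, take $P=P_S$ in the constraint and use $\tau_t\le J_S+Lr$.

Passing from $P_S$ to $P_T$ changes both the loss of $\hat x$ and the optimal value by at most $L\,\omega_d(t,r)$. This proves the upper bound.

*Lower bound.* Fix $\epsilon>0$. Choose a source with $r_t\le r$, a magnitude $t_T\le t$, and a bounded 1-Lipschitz function $h\ge0$ such that
$$\mathbb E_{P_T}[h]-\mathbb E_{P_S}[h]\ge\omega_d(t,r)-\epsilon .$$
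Consider two decisions, with losses
$$f(1,z)=L\,h(z),\qquad f(2,z)=L\big(\mathbb E_{P_S}[h]+r+\epsilon\big).$$

Decision 1 is strictly better under every distribution within distance $r$ of $P_S$, so ERM and DRO select it. Since $J_S\le\tau_t\le J_S+Lr$, it is also the only feasible decision for RS. Its generalization error is at least $L\big(\omega_d(t,r)-r-2\epsilon\big)$. Letting $\epsilon\to0$ proves the lower bound. The last assertion follows from Theorems 2 and 3. ∎
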